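# Transformer Vs. MLP-Mixer: Tight Depth Bounds For Computing Linear Attention Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Navon and Bronstein used the separation rank to show that an MLP-mixer with square activation needs about $1.58$ layers or more for each layer of a linearized transformer. They asked how much extra depth is really required. We answer this for exact computation of one attention layer on $m$ tokens of dimension $m$, by mixers whose width is a large constant times $m$.

In their bias-free model, with arbitrary permutations and a token-wise linear readout, the layer $X\mapsto XX^\top X$ costs $\Theta(m)$ mixer layers. Mixers without biases and permutations need $\Omega(m)$ layers for every smooth activation that vanishes at zero. This bound also holds for softmax attention, and for linear attention a quadratic activation attains it. If the standard two-matrix mixer is given biases or permutations, the optimal depth drops to $m^{\omega-2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. In this setting permutations save a polynomial factor, and they remove the polynomial gap if and only if $\omega=2$.

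## 1. Introduction

After the success of the vision transformer [7], the MLP-mixer [20] showed that attention can often be replaced by MLPs that act alternately on tokens and on channels. Later variants permute the entries between layers [10, 22]. When the numbers of tokens and channels are comparable, a mixer layer and an attention layer have about the same number of parameters. One may therefore ask how many mixer layers an attention layer is worth.

Navon and Bronstein [14] compared mixers with square activation to transformers without softmax. They found a gap in separation rank that persists while the depth ratio is below $\log_2 3\approx1.58$. They left the true ratio open, and suggested that permutations alone may not close the gap.

We ask the mixer to compute the same function as the transformer, at comparable width, and study three questions.

1. Is any constant depth ratio enough in the model of [14]?
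2. Is the gap caused by the square activation?
3. How much can permutations help?

The table gives the answers for the layer $XX^\top X$, with $X\in\mathbb R^{m\times m}$ and mixer width $Cm$ for a constant $C\ge128$. Section 3 defines the models.

| Mixer | Least depth |
|---|---|
| Model of [14]: square activation, any permutations, no biases | $\Theta(m)$ |
| Two-matrix layers, best smooth activation with $\sigma(0)=0$, no permutations, no biases | $\Theta(m)$ |
| The same with permutations, biases, or both | $m^{\omega-2+o(1)}$ |

The first line replaces the constant $1.58$ by a quantity linear in the width. The second shows that changing the activation does not remove the gap. Its lower bound allows arbitrary smooth row and column maps that fix the origin. The third line limits every further improvement: since $\omega\le9/4$ [15, 17], a mixer with biases or permutations needs at most $m^{1/4+o(1)}$ layers. The upper bounds in the last two lines hold per layer for every linear transformer, with any weights and any number of heads.

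Our main technical contribution is the lower bound in the second line. It separates the token axis from the channel axis, and shows that the mixer must generate every quadratic form along at least one of them.

## 2. Related works

The separation rank was applied to convolutional networks by Cohen and Shashua [6], to self-attention by Levine et al. [13], and to mixers in [14], which is the closest work to ours. It gives no bound for our target (Remark 4.2). Hayase and Karakida [9] describe mixer layers by Kronecker products. We use this structure for the higher derivatives of a layer.

The relation between nonlinear gates and bilinear rank goes back to Strassen [19]. Saha et al. [18] prove circuit lower bounds for softmax transformers in terms of $\omega$. Salishev et al. [21] compile transformers into networks with scalar nonlinearities, and note that the number of squares needed for a matrix product is governed by its bilinear rank. Proposition 5.7 is this standard argument, and we claim no novelty for it. Counting gates cannot give our linear depth bounds, because $m^{\omega+o(1)}$ gates suffice.

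Several of our tools are classical. Theorem 5.6 uses Pan's substitution method [16]. The first step of Lemma 5.3 is a case of the Cauchy decomposition [12]. The constructions use Cannon's schedule [3], Yates' factor-by-factor evaluation of Kronecker products [23], and the memory-limited scheduling of fast matrix multiplication of Ballard et al. [1]. Censor-Hillel et al. [4] run fast matrix multiplication in the congested clique, which communicates much like a mixer but has unlimited local computation and no weight sharing.

## 3. Problem formulation

### 3.1. MLP-mixer formulation

The input is $X\in\mathbb R^{m\times m}$, with $m\ge3$. Its rows are tokens and its columns are channels.

**Definition 3.1.** A *mixer* of width $w\ge m$ and depth $q$ keeps a state $Z\in\mathbb R^{w\times w}$, whose entries we call *cells*.

- The initial state is $XE$ padded with zero rows, where $E\in\mathbb R^{m\times w}$.
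- Then $q$ layers are applied, alternating between column layers and row layers. A row layer has the form $Z\mapsto L(Z^\top)^\top$ for a column layer $L$.
- The output is the first $m$ rows of the final state, multiplied by $E'\in\mathbb R^{w\times m}$.

Below, $\pi$ and $\pi'$ are permutations of the cells and $\odot$ is the entrywise product. Weights and permutations may depend on the layer.

**Definition 3.2.** In a *square mixer* the column layers are those of [14, Eq. (3)]:
$$L(Z)=(W\pi(Z))^{\odot2}+\eta\,\pi'(Z),\qquad W\in\mathbb R^{w\times w},\quad \eta\in\{0,1\}.$$

**Definition 3.3.** In a *general mixer* the column layers are
$$L(Z)=\pi'(Z)+U\sigma\big(W\pi(Z)+b\mathbf 1^\top\big)+b'\mathbf 1^\top ,$$
where $W\in\mathbb R^{4w\times w}$, $U\in\mathbb R^{w\times4w}$, and $\sigma$ is any $C^3$ activation with $\sigma(0)=0$. The mixer is *plain* if all biases $b,b'$ are zero and all permutations are the identity.

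**Remark 3.4.** We add padding and the maps $E,E'$ to the model of [14]. Some readout is necessary. Each cell of a square mixer is a linear form plus a sum of squares, so it is never a nonzero cubic form.

### 3.2. Relaxing assumptions

**Transformer relaxations.** As in [13, 14], we omit softmax and normalization. A *linear transformer* of depth $p$ is a composition of $p$ layers
$$X\mapsto \eta X+Q\big(\Delta\odot(K^\top V)\big)W^O,\tag{1}$$
where $Q=XW^Q$, $K=XW^K$, $V=XW^V$, all weight matrices are $m\times m$, and $\eta\in\{0,1\}$. The channels are divided into $H$ equal heads. The mask has $\Delta_{ab}=1$ if $a$ and $b$ belong to the same head, and $\Delta_{ab}=0$ otherwise. One head with identity weights and $\eta=0$ gives
$$\mathrm{Att}(X)=XX^\top X.$$

**Mixer relaxations.** Our mixers also have no normalization. General mixers may use activations such as GELU, SiLU or tanh.

## 4. Simulation depth

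### 4.1. Introducing the simulation depth

**Definition 4.1.** The *simulation depth* of a class of mixers at width $w$ is the least depth of a width-$w$ mixer in the class that outputs $\mathrm{Att}(X)$ for every $X$.

**Remark 4.2.** Split the tokens into sets $A$ and $B$, with $i\in A$. Then
$$\mathrm{Att}(X)_{ic}=\sum_aX_{ia}(X_A^\top X_A)_{ac}+\sum_aX_{ia}(X_B^\top X_B)_{ac}.$$
This entry has separation rank at most $m+1$, which is below the upper bound of [14] for a single mixer layer.

### 4.2. Separating tokens from channels

Here we allow $X\in\mathbb R^{n\times m}$. For symmetric matrices $f,f'$ and order-three tensors $\alpha,\beta$, put
$$[f,f']=\sum f_{jk}f'_{bc}X_{jb}X_{kc},\qquad[\alpha,\beta]=\sum\alpha_{ijk}\beta_{abc}X_{ia}X_{jb}X_{kc}.$$
The first argument acts on tokens and the second on channels.

Let $\mathcal T_n$ be the space of $n\times n\times n$ tensors that are symmetric in the last two indices. For $\alpha\in\mathcal T_n$ define
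$$(\kappa\alpha)_{ijk}=\tfrac12(\alpha_{jki}+\alpha_{kij}),\qquad\alpha^+=\tfrac13(\alpha+2\kappa\alpha),\qquad\alpha^-=\alpha-\alpha^+ .$$
The tensor $\alpha^+$ is the full symmetrization of $\alpha$. Hence $\alpha\mapsto\alpha^\pm$ are complementary projections of $\mathcal T_n$, and
$$\kappa\alpha=\alpha^+-\tfrac12\alpha^-.\tag{2}$$

### 4.3. The matrix multiplication exponent

Let $\mathrm{rk}(k)$ be the least number of products in a real bilinear algorithm for multiplying $k\times k$ matrices. We use the standard facts that
$$k^2\le k^\omega\le\mathrm{rk}(k)\le k^{\omega+o(1)}$$
and that $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [2, Ch. 15]. The bound $\omega\le9/4$ [15, 17] is used only to quote numerical exponents.

## 5. Simulation-depth bounds

This section proves our main result.

**Theorem 5.1.** The following lower bounds hold for all $w\ge m$, and the upper bounds for all $w\ge128m$.

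**(i)** A square mixer that computes $\mathrm{Att}$ has depth at least $m^2/(4w)$. Depth $2m+1$ suffices.

**(ii)** A plain mixer that computes $\mathrm{Att}$ has depth at least $m^2/(2w)$. Every linear transformer of depth $p$ is computed by a plain mixer of depth $O\big(p(1+m^2/w)\big)$.

**(iii)** A general mixer that computes $\mathrm{Att}$ has depth at least $\lfloor m/3\rfloor^\omega/(4w^2)$. For each $\varepsilon>0$, every linear transformer of depth $p$ is computed by a general mixer of depth
$$O_\varepsilon\big(p\,(1+m^{\omega+\varepsilon}/w^2)\log^2w\big).$$
This can be done with biases and no permutations, and also with permutations and no biases.

The constructions in (ii) and (iii) use $\sigma(t)=t+t^2$.

**Proof idea.** The first two lower bounds examine the cubic Taylor term at the origin. A square layer adds only one product to each cell, while a row of $\mathrm{Att}$ needs order $m^2$ products. A plain layer shares its weights, so it creates only $w$ quadratic forms along each axis.

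In the plain case a direct rank argument is not enough. A cubic can be split into a linear and a quadratic factor in three ways, and the three kinds of terms may cancel. A similar difficulty arises in the sum-of-squares problem [11]. Here all the quadratic forms are symmetric along each axis, which lets one linear functional remove all three kinds at once.

Biases or permutations let the mixer move an index from one axis to the other. This is enough to run fast matrix multiplication. $\square$

### Elementary operations

Call a map $\mathbb R^w\to\mathbb R^w$ *elementary* if it has the form
$$z\mapsto b'+Az+\sum_{k=1}^w\ell_k(z)\ell'_k(z)\,u_k,$$
where $A$ is a matrix, $\ell_k,\ell_k'$ are linear forms and $u_k$ are vectors.

**Lemma 5.2.** With $\sigma(t)=t+t^2$, one layer without permutations can apply any elementary map to all columns, or to all rows. If $b'=0$, the layer has no biases.

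*Proof.* The identity $xy=\sigma(\frac{x+y}2)-\sigma(\frac{x-y}2)-y$ gives the products with $2w$ hidden units, up to a linear map. The identity $x=\frac12(\sigma(x)-\sigma(-x))$ gives any linear map with $2w$ more units. Choose this map to supply $Az$ and to cancel the skip connection and the leftover linear terms. $\square$

Inserting identity layers restores the alternation of rows and columns at a constant factor in depth. We do this without further mention.

The next lemma is the core of the lower bound for plain mixers.

**Lemma 5.3.** Let $\mathcal F$ and $\mathcal F'$ be proper subspaces of the symmetric $n\times n$ and $m\times m$ matrices, each containing the identity. Let $\mathcal C$ be the span of the following cubic forms in $X\in\mathbb R^{n\times m}$:

- (a) $X_{ia}\cdot[f,f']$, with $f\in\mathcal F$ and $f'\in\mathcal F'$;
- (b) all cubic forms in the vector $Xr$, where $rr^\top\in\mathcal F'$;
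- (c) all cubic forms in the vector $X^\top r$, where $rr^\top\in\mathcal F$.

Then $u^\top XX^\top Xv\notin\mathcal C$ for some vectors $u,v$.

*Proof. Step 1: two invariants of a cubic form.* Let $\Theta=\sum_t\alpha_t\otimes\beta_t\in\mathcal T_n\otimes\mathcal T_m$, and suppose that $\sum_t[\alpha_t,\beta_t]$ is the zero polynomial. We claim that
$$\sum_t\alpha_t^+\otimes\beta_t^+=0\qquad\text{and}\qquad\sum_t\alpha_t^-\otimes\beta_t^-=0.\tag{3}$$

Since the polynomial vanishes, so does the symmetrization of $\Theta$ over simultaneous permutations of the two index triples. The tensor $\Theta$ is already invariant under swapping the last two indices. Hence
$$\Theta+(\tau\otimes\tau)\Theta+(\tau^2\otimes\tau^2)\Theta=0,$$
where $\tau$ shifts the three indices cyclically.

Now symmetrize the last two indices in each factor separately. For $\alpha\in\mathcal T_n$, this fixes $\alpha$ and sends both $\tau\alpha$ and $\tau^2\alpha$ to $\kappa\alpha$. By (2),
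$$0=\Theta+2(\kappa\otimes\kappa)\Theta=3\sum_t\alpha_t^+\otimes\beta_t^++\tfrac32\sum_t\alpha_t^-\otimes\beta_t^-.$$
The two sums lie in independent subspaces, which proves (3).

*Step 2: a functional.* Put $\mathcal A=\mathbb R^n\otimes\mathcal F\subseteq\mathcal T_n$ and $\mathcal B=\mathbb R^m\otimes\mathcal F'\subseteq\mathcal T_m$. The slice of $3(u\otimes I)^+$ with first index $i$ is
$$u_iI+ue_i^\top+e_iu^\top .$$
As $u$ and $i$ vary, these matrices together with $I$ span all symmetric matrices. Since $\mathcal F$ is proper, some $\alpha_0=u\otimes I$ has $\alpha_0^+\notin\mathcal A$. Choose a linear functional $\lambda$ on $\mathcal T_n$ that vanishes on $\mathcal A$ and has $\lambda(\alpha_0^+)=1$. Choose $\beta_0=v\otimes I$ and $\lambda'$ in the same way for $\mathcal B$.

By (3), the rule
$$\Psi([\alpha,\beta])=\lambda(\alpha^+)\lambda'(\beta^+)-\lambda(\alpha^-)\lambda'(\beta^-)$$
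gives a well-defined linear functional on the span of the forms $[\alpha,\beta]$ with $\alpha\in\mathcal T_n$ and $\beta\in\mathcal T_m$.

*Step 3: $\Psi$ vanishes on $\mathcal C$.* A form of type (a) is $[\alpha,\beta]$ with $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. Then $\lambda(\alpha^-)=-\lambda(\alpha^+)$ and $\lambda'(\beta^-)=-\lambda'(\beta^+)$, so the two products cancel.

A form of type (b) is $[\alpha,\beta]$ with $\alpha$ symmetric and $\beta=r\otimes r\otimes r\in\mathcal B$. Then $\beta^-=0$ and $\lambda'(\beta^+)=0$. Type (c) is the same with the axes exchanged.

*Step 4: $\Psi$ does not vanish on attention.* We have
$$u^\top XX^\top Xv=\sum u_iX_{ia}X_{ja}X_{jc}v_c=[\alpha_0,\kappa\beta_0].$$
Since $I$ lies in both subspaces, $\alpha_0\in\mathcal A$ and $\beta_0\in\mathcal B$. Thus $\lambda(\alpha_0^-)=\lambda'(\beta_0^-)=-1$. By (2), the value of $\Psi$ is $1\cdot1-(-1)\cdot\frac12=\frac32$. $\square$

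### MLP-mixer bounds

We prove the bound for plain mixers in a larger model.

**Theorem 5.4.** Consider a network on $X\in\mathbb R^{n\times m}$ with initial state $P_0XR_0\in\mathbb R^{w\times w}$, for fixed matrices $P_0,R_0$. Each of its $q$ layers applies one $C^3$ map $\phi_t:\mathbb R^w\to\mathbb R^w$, with $\phi_t(0)=0$, to all columns or to all rows. The output is any linear function of the final state.

If the cubic Taylor term of the output at $X=0$ is a nonzero multiple of $XX^\top X$, then
$$qw\ \ge\ \binom{\min(n,m)+1}{2}-1 .$$

*Proof.* All states vanish at $X=0$. The derivative of a layer at zero multiplies the state by a matrix on one side. So the linear term of every state has the form $PXR$.

Start with $\mathcal F$ and $\mathcal F'$ spanned by the identity matrices. Consider a column layer whose input has linear term $PXR$, and let $r_1,\dots,r_w$ be the columns of $R$. Write the quadratic Taylor term of $y\mapsto\phi_t(Py)_i$ as $y^\top f_iy$, with $f_i$ symmetric. Add $f_1,\dots,f_w$ to $\mathcal F$, and add $r_1r_1^\top,\dots,r_wr_w^\top$ to $\mathcal F'$. Treat row layers in the same way with the axes exchanged. In the end both spaces have dimension at most $qw+1$. Let $\mathcal C$ be the corresponding span from Lemma 5.3.

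By the chain rule, the quadratic term of cell $(i,c)$ after this column layer is a linear combination of earlier quadratic terms, plus
$$(Xr_c)^\top f_i(Xr_c)=[f_i,r_cr_c^\top].$$
By induction, all quadratic terms lie in the span of the forms $[f,f']$ with $f\in\mathcal F$ and $f'\in\mathcal F'$.

The cubic term of the same cell is a linear combination of:

- earlier cubic terms;
- products of an earlier linear term and an earlier quadratic term;
- a cubic form in $Xr_c$.

The second kind lies in the span of type (a), and the third is of type (b). Row layers give type (c) in place of type (b). By induction, all cubic terms lie in $\mathcal C$, and hence so do all entries of $XX^\top X$.

By Lemma 5.3, one of $\mathcal F,\mathcal F'$ must be the full space of symmetric matrices. $\square$

For $n=m$ this gives $qw\ge m^2/2$, the lower bound in Theorem 5.1(ii).

**Conclusion 5.5.** A network as in Theorem 5.4 that computes $\mathrm{softmax}(XX^\top/\sqrt m)\,X$ near the origin of $\mathbb R^{m\times m}$ has $qw\ge\binom m2-1$.

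*Proof.* Let the columns of $P$ be an orthonormal basis of $\mathbf 1^\perp$, and substitute $X=PY$ with $Y\in\mathbb R^{(m-1)\times m}$. For a score matrix $S$ with row means $\bar S_i$,
$$\mathrm{softmax}(S)_{ij}=\tfrac1m(1+S_{ij}-\bar S_i)+O(\|S\|^2).$$
The rows of $X$ sum to zero. So $P^\top$ times the output equals $m^{-3/2}YY^\top Y+O(\|Y\|^5)$. Apply Theorem 5.4 to the input $Y$. $\square$

We turn to the model of [14], where arbitrary permutations are allowed.

**Theorem 5.6.** If the cubic part of the output of a square mixer is $\mathrm{Att}(X)$, then $qw\ge m^2/4$.

*Proof.* By induction, each cell after $t$ layers is a linear form plus at most $t$ squares of polynomials without constant term. The cubic part of such a square is a linear form times a quadratic form. The first output row is a linear function of $w$ cells, so it involves at most $r=qw$ of these products.

Let $x$ be the first row of $X$, and let $Y\in\mathbb R^{(m-1)\times m}$ consist of the other rows. Then
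$$x\,(x^\top x+Y^\top Y)=\sum_{k=1}^r\ell_k(x,Y)\,g_k(x,Y)\,c_k,$$
with linear forms $\ell_k$, quadratic forms $g_k$ and constant row vectors $c_k$.

Let $\mathcal Y$ be the subspace on which all $\ell_k(0,Y)$ vanish. Its dimension is at least $m(m-1)-r$. For $Y\in\mathcal Y$, the terms linear in $x$ give
$$x\,Y^\top Y=\sum_k\ell_k(x,0)\,g_k(0,Y)\,c_k .$$
So on $\mathcal Y$ the matrix $Y^\top Y$ is determined by the vector $g(Y)=(g_k(0,Y))_k\in\mathbb R^r$.

Apply the constant rank theorem at a point where the derivative of $g|_{\mathcal Y}$ has maximal rank. It shows that some fibre of $g|_{\mathcal Y}$ contains a manifold of dimension at least $m(m-1)-2r$. Matrices with the same $Y^\top Y$ form one orbit of the orthogonal group $O(m-1)$, and this orbit has dimension at most $\binom{m-1}2$. Therefore
$$2r\ \ge\ m(m-1)-\binom{m-1}2=\frac{m^2+m-2}2\ \ge\ \frac{m^2}2.\qquad\square$$

**Proposition 5.7.** A general mixer that computes $\mathrm{Att}$ has $4qw^2\ge\lfloor m/3\rfloor^\omega$.

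*Proof.* The mixer evaluates $\sigma$ at $4qw^2$ pre-activations. Put $X=I+Y$, and let $\ell_k(Y)$ be their linear terms. By the chain rule and induction, the quadratic term of every cell is a linear combination of the squares $\ell_k(Y)^2$.

The quadratic term of $\mathrm{Att}(I+Y)$ is $Y^\top Y+Y^2+YY^\top$. Use blocks of size $\lfloor m/3\rfloor$, and let $Y$ have $A$ in block $(1,2)$, $B$ in block $(2,3)$, and zeros elsewhere. Block $(1,3)$ of the quadratic term is then $AB$. Taking the part that is bilinear in $(A,B)$ expresses $AB$ through the products $\ell_k(A,0)\,\ell_k(0,B)$. Hence $4qw^2\ge\mathrm{rk}(\lfloor m/3\rfloor)$. $\square$

### Transformer simulations

**Proposition 5.8.** For $w\ge4m$, a square mixer of depth $2m+1$ computes $\mathrm{Att}$.

*Proof.* Store each number as the difference of two cells. Keep four $m\times m$ matrices: two copies $X,X'$ of the input, supplied by $E$, and two matrices $G,Y$ that start at zero. They occupy $8m^2\le w^2/2$ cells. Call the other cells spare.

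Take $\eta=1$. Let $W$ be block diagonal, padded with zeros if necessary, with $4\times4$ blocks
$$(a_1,a_2,b_1,b_2)\mapsto\Big(\frac{a+b}2,\frac{a-b}2,0,0\Big),\qquad a=a_1-a_2,\quad b=b_1-b_2 .$$
The two resulting squares differ by $ab$.

The permutation $\pi$ can feed any $m^2$ disjoint pairs of stored numbers to these blocks. The permutation $\pi'$ can then add the $m^2$ products to any distinct stored numbers. There are at most $w^2/2$ unwanted squares, and $\pi'$ adds them to spare cells. Row layers work in the same way.

With indices modulo $m$, perform for $s=1,\dots,m$ the layer
$$G_{ab}\leftarrow G_{ab}+X_{a+b+s,\,a}\,X'_{a+b+s,\,b}\qquad\text{for all }a,b.$$
Then perform for $s=1,\dots,m$ the layer
$$Y_{ib}\leftarrow Y_{ib}+X_{i,\,i+b+s}\,G_{i+b+s,\,b}\qquad\text{for all }i,b.$$
In each layer the pairs are disjoint. At the end $G=X^\top X$ and $Y=\mathrm{Att}(X)$. A last layer with $W=0$ moves the cells of row $i$ of $Y$ to row $i$ of the state, and $E'$ takes the differences. $\square$

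**Theorem 5.9.** For $w\ge8m$, each layer (1) is computed by $O(1+m^2/w)$ plain layers.

*Proof.* Let subscripts denote columns. The matrix $Y=Q(\Delta\odot(K^\top V))$ satisfies
$$Y_b=\sum_a\Delta_{ab}\langle K_a,V_b\rangle\,Q_a .$$
Keep $X$ and a running value of $Y$ in the first $m$ rows of the state. Divide the $m^2$ pairs $(a,b)$ into batches of at most $g=\lfloor w/8\rfloor$ pairs. Each batch takes three layers.

1. A linear row layer writes the columns of $X$ and $Y$, the columns $K_a\pm V_b$ for the pairs in the batch, and the negatives of all these columns. This uses at most $4m+4g\le w$ columns.
2. A column layer applies $z\mapsto z+\|z\|^2\mathbf 1$ to the first $m$ coordinates.
3. From the images of $z$ and $-z$, row $i$ can recover both $z_i$ and $\|z\|^2$ linearly. It therefore has row $i$ of $X$, $Q$ and $Y$, and the numbers
$$\langle K_a,V_b\rangle=\tfrac14\big(\|K_a+V_b\|^2-\|K_a-V_b\|^2\big).$$
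A row layer with at most $g$ products restores $X$ and adds the batch to $Y$.

After the last batch, a linear row layer replaces $X$ by $\eta X+YW^O$ and clears the other cells. All these maps are elementary with $b'=0$, so Lemma 5.2 applies. $\square$

For the fast simulation, let $M=2^\nu$ be the largest power of two smaller than $w$. We call the top-left $M\times M$ block of the state the *memory*, and keep the other cells at zero. A memory address consists of $\nu$ row bits and $\nu$ column bits.

An *instruction* selects $k\le\nu$ address bits. Each setting of the remaining bits determines a vector in $\mathbb R^{2^k}$. The instruction applies to all these vectors one elementary map without constant term, with at most $2^k$ products.

**Lemma 5.10.** An instruction takes $O(\log w)$ layers of a general mixer, using either permutations alone or biases alone.

*Proof.* If all selected bits are column bits, one row layer suffices by Lemma 5.2. It is therefore enough to permute the address bits, and to undo the permutation afterwards. With permutations this takes one layer each time.

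Suppose only biases are available. Permuting the row bits among themselves is one linear layer, and the same holds for the column bits. It remains to exchange a row bit $i$ with a column bit $j$ in $O(1)$ layers.

Let $d\in\{0,1\}^w$ list the value of bit $i$ for each row, with zeros outside the memory. A column layer applies $z\mapsto z+d$. The last column lies outside the memory, so the last cell of row $s$ now holds $d_s$. A row layer can recover $d_s$ and the original memory row $z$ linearly. Let it output
$$z+d_s(Jz-z),$$
padded with zeros, where $J$ is the coordinate permutation that flips bit $j$. This map is elementary.

The two layers perform $j\leftarrow j\oplus i$ on addresses. Exchanging rows and columns gives $i\leftarrow i\oplus j$. Three such operations, in alternation, exchange the two bits. $\square$

**Theorem 5.11.** For $w\ge128m$ and $\varepsilon>0$, each layer (1) is computed by
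$$O_\varepsilon\big((1+m^{\omega+\varepsilon}/w^2)\log^2w\big)$$
layers of a general mixer, using either permutations alone or biases alone.

*Proof.* By Theorem 5.9 we may assume that $m$ is large in terms of $\varepsilon$.

*Layout.* Let $m'$ be the power of two with $2m\le m'<4m$. Pad each head with zero weights until its dimension is a power of two. Then pad all matrices with zeros to size $m'\times m'$. This does not change the output. We may now take $\Delta_{ab}=1$ exactly when $a$ and $b$ agree in a fixed set of leading bits.

We have $M\ge w/2\ge16m'$. Use the four highest column bits to divide the memory into 16 registers, each with $N=M^2/16\ge m'^2$ cells. A matrix in a register is addressed by the lowest $\log_2m'$ row bits and the lowest $\log_2m'$ column bits. The input and the output occupy register zero.

Every instruction below also selects the four register bits, so it can treat the registers differently. Copying, clearing, adding, and multiplying registers entrywise each take one instruction. So does multiplication on the right by a fixed matrix, since $\log_2m'+4\le\nu$. Transposing a register, or multiplying it entrywise by $\Delta$, takes $O(\log m)$ instructions, one for each relevant pair of bits. It remains to multiply two stored matrices $A$ and $B$.

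*A factored bilinear algorithm.* Choose powers of two $k$ and $r$, depending only on $\varepsilon$, with $\mathrm{rk}(k)\le r\le k^{\omega+\varepsilon}$. Write $m'=k_1\cdots k_\ell$, where every factor equals $k$ except possibly one smaller power of two. Put $r_i=r$ when $k_i=k$, and $r_i=k_i^3$ for the smaller factor. Then $k_i^2\le r_i=O_\varepsilon(1)$ and $r_1\cdots r_\ell=O_\varepsilon(m^{\omega+\varepsilon})$.

Let $D_i,D_i'\in\mathbb R^{r_i\times k_i^2}$ and $C_i\in\mathbb R^{k_i^2\times r_i}$ be the encoding and decoding matrices of a bilinear algorithm for size $k_i$. Pair the $i$-th digit of the row index with the $i$-th digit of the column index. This identifies a matrix with a tensor in $\bigotimes_i\mathbb R^{k_i^2}$, and
$$AB=\Big(\bigotimes_iC_i\Big)\Big[\Big(\bigotimes_iD_i\Big)A\ \odot\ \Big(\bigotimes_iD_i'\Big)B\Big].\tag{4}$$

*Batches.* Let $j\ge0$ be least with $r_{j+1}\cdots r_\ell\le N$. Group the products in (4) by their first $j$ indices $(\rho_1,\dots,\rho_j)$. By the minimality of $j$, the number of groups is $O_\varepsilon(1+m^{\omega+\varepsilon}/w^2)$. Process each group as follows.

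1. Copy $A$ to a scratch register. For $i=1,\dots,j$, apply row $\rho_i$ of $D_i$ to the $i$-th tensor factor. Then apply the whole of $D_i$ for $i=j+1,\dots,\ell$.
2. Do the same to $B$ with the matrices $D_i'$, in a second scratch register.
3. Multiply the two scratch registers entrywise.
4. For $i=\ell,\dots,j+1$, apply $C_i$. For $i=j,\dots,1$, apply column $\rho_i$ of $C_i$. Add the result to the register that accumulates $AB$.

In step 1 the tensor first shrinks and then grows to size $r_{j+1}\cdots r_\ell$, so it always fits in a register. All dimensions are powers of two. A factor that shrinks releases address bits, and a factor that grows takes unused ones. Step 2 uses the same assignment of bits, and step 4 retraces it in reverse.

Each factor is thus handled by one linear instruction on $O_\varepsilon(1)\le\nu$ bits, and a group takes $O(\log m)$ instructions. By (4), the groups sum to $AB$.

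Layer (1) needs two such matrix products and eight registers: $X,Q,K,V$, two results, and two scratch registers. Lemma 5.10 completes the proof. $\square$

Theorems 5.9 and 5.11 leave the output in the position of the input, so they can be repeated $p$ times. This completes the proof of Theorem 5.1.

### Results

**Conclusion 5.12.** Fix an integer $C\ge128$ and let $w=Cm$. The simulation depth is $\Theta(m)$ for square mixers and for plain mixers. It is $m^{\omega-2+o(1)}$ for general mixers, whether they have biases, permutations, or both.

In particular, adding permutations to plain mixers reduces the simulation depth by a factor $m^{3-\omega+o(1)}\ge m^{3/4-o(1)}$. The remaining depth is $m^{o(1)}$ if and only if $\omega=2$.

**Conclusion 5.13.** An attention layer has $B=4m^2$ weights. Optimizing over depth and width, the number of weights needed to compute $\mathrm{Att}$ is $\Theta(B^{3/2})$ for square and plain mixers, and $B^{\omega/2+o(1)}$ for general mixers.

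*Proof.* A mixer has $\Theta(qw^2)$ weights. In the first two cases $qw=\Omega(m^2)$ and $w\ge m$. The third lower bound is Proposition 5.7. All three are attained at $w=128m$. $\square$

**Remark 5.14.** The lower bounds are unchanged if a linear map is added to the target. They therefore apply to $X+\mathrm{Att}(X)$, which is a linear transformer of every depth $p\ge1$. Consider the regime $p<\log_3m$ of [14], with $w=Cm$. To compute all transformers of depth $p$, square and plain mixers need a depth ratio of $\Omega(m/\log m)$. General mixers need a ratio of $m^{\omega-2+o(1)}$, and this ratio suffices.

## 6. Conclusions and discussion

For exact computation at comparable width, the factor $1.58$ of [14] can be raised to a linear function of the width, and this is tight for the layer $XX^\top X$. The same lower bound holds for smooth mixers that fix the origin and have no permutations. For two-matrix layers with biases or permutations, the exponent is exactly $\omega-2$. Any polynomial lower bound for exact linear attention in that model would prove $\omega>2$.

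The results also show that the usual relaxations affect the answer. Mixers with permutations need depth $\Theta(m)$ with the layers of [14], but at most $m^{1/4+o(1)}$ with two-matrix layers and the activation $t+t^2$. A polynomial saving already follows from the older bound $\omega<2.376$ [5], and indeed from Strassen's algorithm [8].

Like the separation rank, our measure concerns exact representation. The two linear lower bounds rely on the Taylor expansion at the origin, and we make no claim about approximation on a data distribution or about trained models. We also leave open whether the cost accumulates, that is, whether some transformer of depth $p$ needs $\Omega(pm)$ plain layers at width $O(m)$.
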